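\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HT}{\mathrm{HT}_k}
\newcommand{\GHT}{\mathrm{HT}_k^{\mathcal{G}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tX}{\widetilde X}

\title{Consistent Robust Regression and Time Series Analysis\\ via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hard thresholding estimators of Bhatia, Jain, Kamalaruban and Kar for regression (CRR) and for auto-regressive time series (CRTSE). Hard thresholding is discontinuous, but it is monotone. It is therefore enough to analyze one step of the algorithm at a deterministic parameter value, and monotonicity carries the bound from a coarse lattice to every iterate. For regression with oblivious corruptions, this gives a proof of about one page of their consistency theorem, with the optimal rate $\sigma\sqrt{(d+\log(1/\delta))/n}$. Their time series theorem cannot be proved as stated, because it is false: we give an AR(1) counterexample with deterministic outliers. The same monotonicity argument proves a corrected theorem with a bias term. It gives consistency over their whole range of outliers, and their rate for up to $\sqrt{n/(d\log n)}$ outliers. For $d=1$ this threshold cannot be improved.
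\end{abstract}

\section{Introduction}
Recorded time series often contain values that have little to do with the process being measured. A standard model for this is an AR($d$) process $x_t=\sum_{l=1}^d w^*_lx_{t-l}+\eps_t$ with \emph{additive outliers}: the process evolves undisturbed, but $k^*$ of the $n$ recorded values are altered. Linear regression with $k^*$ corrupted responses is the analogous problem for independent data.

Bhatia, Jain, Kamalaruban and Kar \cite{BJKK16} proposed one iteration for both problems. It alternates between a least squares fit and hard thresholding of the residuals. They stated two theorems about it. In regression, the error is $\widetilde O(\sigma\sqrt{d/n})$ for up to $n/10000$ corruptions. In time series, it is $\widetilde O(\sqrt{d/n})$ for up to order $n/(d\log n)$ outliers.

The difficulty is that the iterate depends on the data, while the update is a discontinuous function of the iterate. The analysis in \cite{BJKK16} has a coarse phase and a fine phase. It sorts coordinates into missed detections, false alarms and correct identifications, passes from thresholding by rank to thresholding by value, and evaluates truncated Gaussian integrals. Our proof needs none of these steps. It rests on two observations.
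\begin{enumerate}
\item At a \emph{deterministic} parameter value, one step is easy to bound by conditioning on the residuals. We never need to know which coordinates are selected.
\item Up to multiplication by the Gram matrix, the update is a \emph{monotone} map. The size of such a map at any point is at most three times its size at a nearby lattice point.
\end{enumerate}

Theorem~\ref{thm:crr} is the regression theorem for oblivious corruptions, with the same algorithm and the same range $k^*\le k\le n/10000$, and with the logarithmic factor in the rate removed.

For time series we do not prove the statement of \cite{BJKK16}, since Theorem~\ref{thm:lower} refutes it. Outliers that are too small to be thresholded can bias every iterate by order $(k^*/n)\log(n/k^*)$. Theorem~\ref{thm:crtse} is the corrected statement. For $d=1$ and $k^*=n^\beta$ with $1/2\le\beta<1$, the two bounds match up to a constant.

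\textbf{Paper Organization}: Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:reg} develops the argument for regression, and Section~\ref{sec:ts} treats time series. Appendices~\ref{app:reg} and~\ref{app:ts} contain the complete proofs. No lemma of \cite{BJKK16} is assumed.

\section{Related Works}\label{sec:related}
\textbf{Time Series}: That additive outliers bias robust estimators is classical; see \cite{MMY06} and the bias curves in \cite{MPY09}. Yang and Sandberg \cite{YS26} study how contamination spreads through residuals. Johansen and Nielsen \cite{JN13} analyze iterated Huber-skip estimators, which are close relatives of the algorithms here, through an asymptotic recursion for the estimation error. Controlling a dependent Gaussian design by its spectral density follows \cite{BM15}, as in \cite{BJKK16}. We know of no other proof, and no earlier refutation, of the time series theorem of \cite{BJKK16}.

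\textbf{Robust Regression}: The regression part of \cite{BJKK16} was later published as \cite{BJKK17}, with a two-stage proof based on the stability of ordered lists. These are the only consistency proofs for CRR that we know. Suggala et al.\ \cite{SBRJ19} tolerate far more corruptions, using a randomized threshold and fresh samples in every iteration. D'Orsi, Novikov and Steurer \cite{DNS21}, extending \cite{TJSO14}, give a short proof of the optimal rate for the Huber estimator. Their proof uses convexity of the Huber loss and does not cover the iterates of CRR, whose objective is not convex. Corruptions that depend on the covariates are studied in \cite{DGKPX26}.

\textbf{Proof Techniques}: The ingredients are known, and our contribution is their application to hard thresholding. Lemma~\ref{lem:lattice} is a quantitative form of the local boundedness of monotone operators \cite{Roc69}. It plays the role of the convexity lemma in M-estimation \cite{Pol91,HP93}. Combining a change of measure at fixed parameter values with monotonicity goes back to work on rank statistics \cite{Jur69}. The exponential inequality for conditionally symmetric sums in Lemma~\ref{lem:point-ts} is of the kind found in \cite{dlP99}. Lemma~\ref{lem:ht}(b) is the usual hard thresholding inequality, also used in \cite{BJKK16}.

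\section{Robust Least Squares Regression}\label{sec:reg}
\textbf{Problem Formulation and Notation}: The matrix $X\in\R^{d\times n}$ has i.i.d.\ $\cN(0,\Sigma)$ columns with $\Sigma\succ0$, and
\begin{equation}\label{eq:model}
y=X^\top w^*+b^*+\eps,
\end{equation}
where $\eps\sim\cN(0,\sigma^2I_n)$ is independent of $X$. The vector $b^*$ has at most $k^*$ nonzero entries, of arbitrary size. It is \emph{oblivious}, that is, independent of $(X,\eps)$, so we may treat it as fixed. This is the model in which the theorem is quoted in \cite{SBRJ19,DNS21}. The wording in \cite{BJKK16} restricts only the support of $b^*$, and Remark~\ref{rem:oblivious} shows that the theorem fails under that literal reading.

We write $\norm{\cdot}$ for the Euclidean and operator norms. For $I\subseteq[n]$, $v_I$ and $X_I$ are obtained by zeroing the entries or columns outside $I$. Throughout, $0<\delta\le1/2$ and
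\[
D=d+\log(1/\delta).
\]
The letter $C$ denotes universal constants that may change from line to line. In hypotheses, $C_0$ is a sufficiently large universal constant and $c_0>0$ a sufficiently small one. A map $F$ is \emph{monotone} if $\ip{F(u)-F(u')}{u-u'}\ge0$ for all $u,u'$.

\subsection{CRR: Hard Thresholding as a Monotone Map}
The operator $\HT$ keeps the $k$ entries of largest magnitude and zeroes the rest, with ties broken by index. Starting from $b^0=0$, CRR computes
\begin{equation}\label{eq:alg}
w^t=(XX^\top)^{-1}X(y-b^t),\qquad b^{t+1}=\HT(y-X^\top w^t).
\end{equation}
This is the update $b^{t+1}=\HT(P_Xb^t+(I-P_X)y)$ of \cite{BJKK16}, where $P_X=X^\top(XX^\top)^{-1}X$. The vector $\HT(r)$ is a nearest $k$-sparse vector to $r$, which has two consequences.

\begin{lemma}\label{lem:ht}
(a) Every nearest-point map onto a subset of $\R^n$, and in particular $\HT$, is monotone.

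(b) Let $b$ be $k$-sparse and let $a=\HT(b+v)-b$ have support $I$. Then $|I|\le2k$, $\norm a\le2\norm{v_I}$ and $0\le\ip av\le2\norm{v_I}^2$.
\end{lemma}

\subsection{Convergence and Consistency Guarantees}
\begin{theorem}\label{thm:crr}
Let $k^*\le k\le n/10000$ and $n\ge C_0D$. With probability at least $1-\delta$, the iterates of CRR satisfy, for all $t\ge0$,
\[
\norm{\Sigma^{1/2}(w^t-w^*)}\le C\sigma\sqrt{\frac{d+\log(1/\delta)}{n}}\left(1+2^{-t}\frac{\norm{b^*}}{\sigma\sqrt n}\right).
\]
\end{theorem}

The error is thus $O(\sigma\sqrt{D/n})$ once $t\ge\log_2(\norm{b^*}/\sigma\sqrt n)$. This implies the rate $O(\sigma\sqrt{(d/n)\log(nd/\delta)})$ of \cite{BJKK16}, whose constant depends on $\Sigma$. Our number of steps is the length of their coarse phase alone. It is also within the count $O(\log(\norm{b^*}/n)+\log(n/\sigma d))$ printed in their theorem when $d\le\sqrt n$; for larger $d$ that expression is smaller than their own coarse phase. The condition $n\ge C_0D$ makes explicit their assumption that $n$ is large enough.

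The algorithm commutes with whitening and scaling, so assume $\Sigma=I$ and $\sigma=1$. For $u\in\R^d$ put
\[
v(u)=\eps-X^\top u,\qquad a(u)=\HT(b^*+v(u))-b^*,\qquad F(u)=-\tfrac1nXa(u).
\]
In terms of $u^t=w^t-w^*$, the iteration \eqref{eq:alg} reads
\begin{equation}\label{eq:rec}
\tfrac1nXX^\top u^{t+1}=\tfrac1nX\eps+F(u^t).
\end{equation}
The map $F$ is monotone, because by Lemma~\ref{lem:ht}(a)
\begin{equation}\label{eq:mono}
n\ip{F(u)-F(u')}{u-u'}=\ip{a(u)-a(u')}{v(u)-v(u')}\ge0.
\end{equation}
We will show that $\norm{F(u)}\le\norm u/4+C\sqrt{D/n}$ for all $u$ at once. We work on the following routine event.

\begin{lemma}\label{lem:event}
Under the hypotheses of Theorem~\ref{thm:crr}, there is an event $\cE$ of probability at least $1-\delta/2$ on which $XX^\top\succeq\frac n2I$, $\norm{X\eps}\le C\sqrt{nD}$, $\norm{Xb^*}\le C\sqrt D\norm{b^*}$, and, for all $|I|\le2k$ and all $u$,
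\[
\norm{X_I}\le\tfrac1{10}\sqrt n,\qquad \norm{v(u)_I}\le\tfrac1{10}\sqrt{n(1+\norm u^2)}.
\]
\end{lemma}

\textbf{One parameter value}: For deterministic $p$, the matrix $X$ is the sum of a rank one matrix determined by $v(p)$ and a matrix independent of $v(p)$. This gives the following bound.

\begin{lemma}\label{lem:point}
With $\beta=\sqrt{d/n}$, for every fixed $p$ with $\norm p\le2$ and every $s\ge0$,
\begin{equation}\label{eq:point}
\P\Big(\cE\text{ and }\norm{F(p)}>\frac{\norm p}{50}+\beta+\frac s{\sqrt n}\Big)\le e^{-s^2/2}.
\end{equation}
\end{lemma}

\textbf{All parameter values}: Monotonicity now takes the place of continuity. The next lemma does not depend on the model, and we will use it again for time series.

\begin{lemma}\label{lem:lattice}
Let $n\ge C_0d$. Suppose that a random monotone map $F:\R^d\to\R^d$, an event $\cE$ and a number $\beta\ge0$ satisfy \eqref{eq:point} for all $\norm p\le2$ and $s\ge0$. Then on $\cE$, outside an event of probability at most $\delta/2$,
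\[
\norm{F(u)}\le\tfrac14\norm u+3\beta+C\sqrt{D/n}\qquad\text{for all }\norm u\le1.
\]
\end{lemma}

For $\norm u\ge1$ a direct bound suffices, so each step of \eqref{eq:rec} halves the error up to $C\sqrt{D/n}$. Appendix~\ref{app:reg} has the details.

\section{Robust Time Series Estimation}\label{sec:ts}
\textbf{Problem Formulation and Notation}: Let $x_{-d+1},\dots,x_n$ come from a stationary and stable AR($d$) process with coefficients $w^*$. Its innovations $\eps_t\sim\cN(0,\sigma^2)$ are independent of the past. Let $\fm$ and $\cM$ be the minimum and maximum of the spectral density
\[
f(\omega)=\sigma^2\Big|1-\sum_{l=1}^dw^*_le^{\mathrm il\omega}\Big|^{-2},
\]
and put $K=\cM/\fm$. We observe $y_t=x_t+e^*_t$, where $e^*$ has at most $k^*$ nonzero entries. As in \cite{BJKK16}, $d$ divides $n$, and $[n]$ is cut into $n/d$ \emph{groups} of $d$ consecutive indices.

\subsection{CRTSE: Group Hard Thresholding as a Monotone Map}
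CRTSE first clips each $y_t$ to $[-\hat\sigma,\hat\sigma]$. The level $\hat\sigma$ has order $\sqrt{\log n}$ and is large enough to leave the clean values unchanged with high probability. From the clipped values it forms $y=(y_1,\dots,y_n)^\top$ and the matrix $X$ with columns $(y_{i-1},\dots,y_{i-d})^\top$. It then runs \eqref{eq:alg} with $\HT$ replaced by $\GHT$, which keeps the $k$ groups of largest Euclidean norm, with ties broken by index. The description in \cite{BJKK16} prescribes $k\ge2k^*$. The operator $\GHT$ is a nearest-point map onto the vectors supported on $k$ groups, so it is monotone.

\subsection{Convergence and Consistency Guarantees}
The theorem in \cite{BJKK16} assumes
\begin{equation}\label{eq:their-range}
k^*\le k\le c\,\frac{\fm}{\cM+\cM_W}\,\frac n{d\log n},
\end{equation}
where $c$ is a universal constant and $\cM_W>0$ is a further constant of the process. It asserts that after logarithmically many steps, with probability $1-\delta$,
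\begin{equation}\label{eq:their-rate}
\norm{w^t-w^*}=O\Big(\sigma K\sqrt{\tfrac{d\log n}n\log\tfrac d\delta}\Big).
\end{equation}
Rescaling the series and $\hat\sigma$ changes $\sigma$ but not $w^t$, so we read \eqref{eq:their-rate} at $\sigma=1$. It is false even then.

\begin{theorem}\label{thm:lower}
Let $d=1$, $w^*=0$, $\sigma=1$, $k=2k^*$ and $\hat\sigma\ge\sqrt{\log n}$. Let $n\to\infty$ with $k^*=o(n)$ and $k^*\log(n/k^*)/\sqrt n\to\infty$. Put $\mu=\frac12\sqrt{\log(n/k)}$, and let $e^*_t=\mu$ for $1\le t\le k^*$ and $e^*_t=0$ otherwise. With probability tending to one, the iterates of CRTSE satisfy
\[
w^t-w^*\ge\frac{k^*}{8n}\log\frac nk\qquad\text{for all }t\ge0.
\]
\end{theorem}

For example, $k^*=\lceil n^{3/4}\rceil$ satisfies \eqref{eq:their-range} for large $n$, whatever $c$ is. The error is then at least of order $n^{-1/4}\log n$, whereas \eqref{eq:their-rate} promises $\sqrt{\log n/n}$. The outliers are deterministic, so no obliviousness assumption repairs the claim. The argument in \cite{BJKK16} bounds the missed detections by the false alarms, using a lower bound on $\norm{Xz}$ in terms of $\norm z$ for $z\in\R^n$. No such bound holds for a $d\times n$ matrix with $d<n$, and in this example the missed detections dominate.

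The statement becomes true when a bias term is added.

\begin{theorem}\label{thm:crtse}
Let $k^*\ge1$ and $\hat\sigma^2\ge2\cM\log(16n/\delta)$, and put
\[
\alpha=k^*d/n,\qquad \gamma=\hat\sigma\sqrt{\alpha/\fm},\qquad \xi=\sqrt{\alpha\log(e/\alpha)}.
\]
Suppose that $\gamma^2\le c_0$, $2k^*\le k\le c_0n/d$ and $n\ge C_0(dKD)^3$. With probability at least $1-\delta$, for every $k^*$-sparse $e^*$ and all $t\ge0$, the iterates of CRTSE satisfy
\[
\norm{w^t-w^*}\le C\sqrt K\left(\sqrt{D/n}+\gamma\xi+2^{-t}\right).
\]
If the condition $2k^*\le k$ is dropped, the same holds with $\gamma^2$ in place of $\gamma\xi$.
\end{theorem}

Here the outliers may depend on the series in any way. The lower bound on $n$ is our explicit form of the large-sample assumption made in the proofs of \cite{BJKK16}; we have not optimized it.

To compare with \eqref{eq:their-rate}, take $\delta\ge1/n$, $k\ge2k^*$ and $\hat\sigma^2$ of order $\cM\log n$. Then $\gamma^2$ has order $K\alpha\log n$, so \eqref{eq:their-range} with a small $c$ implies $\gamma^2\le c_0$ and $k\le c_0n/d$. After $\log_2(n/d)$ steps,
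\begin{equation}\label{eq:our-rate}
\norm{w^t-w^*}\le C\sqrt{\frac{KD}n}+CK\,\frac{k^*d}n\sqrt{\log n\,\log\frac{en}{k^*d}}.
\end{equation}
This has two consequences.
\begin{itemize}
\item CRTSE is consistent throughout \eqref{eq:their-range}. For a fixed process, the second term is $O(\sqrt{\log\log n/\log n})$.
\item The rate \eqref{eq:their-rate} holds whenever $k^*\le\sqrt{n/(d\log n)}$, for every admissible $k$. For $d=1$, Theorem~\ref{thm:lower} shows that it fails as soon as $k^*/\sqrt{n/\log n}\to\infty$.
\end{itemize}

The proof follows Section~\ref{sec:reg}. Scale so that $\sigma=1$. Let $\bar X$ be the matrix built like $X$ from the clean series, and let $\Gamma$ be the covariance of its columns. Put
\[
Z=\Gamma^{-1/2}\bar X,\qquad \tX=\Gamma^{-1/2}X,\qquad u^t=\Gamma^{1/2}(w^t-w^*),\qquad F(u)=-\tfrac1nZ\,\GHT(\eps-Z^\top u).
\]
This $F$ depends only on the clean series, and it is monotone as in \eqref{eq:mono}. The next three lemmas assume the hypotheses of Theorem~\ref{thm:crtse}. The first again collects routine bounds.

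\begin{lemma}\label{lem:event-ts}
There is an event $\cE$ of probability at least $1-\delta/2$, determined by the clean series, on which the following hold for all unit vectors $\theta$ and all $|I|\le4k^*d$:
\begin{enumerate}
\item[(a)] $\max_t|x_t|\le\hat\sigma$;
\item[(b)] $0.9\sqrt n\le\norm{Z^\top\theta}\le1.1\sqrt n$;
\item[(c)] $\norm{Z^\top\theta}_6\le Cn^{1/6}$ and $\norm\eps_6\le Cn^{1/6}$;
\item[(d)] $\norm{Z_I}\le C(\xi\sqrt n+\sqrt{dKD})$ and $\norm{\eps_I}\le C(\xi\sqrt n+\sqrt D)$;
\item[(e)] $\norm{Z\eps}\le C\sqrt{nD}$.
\end{enumerate}
\end{lemma}

\textbf{One parameter value}: The residuals $\eps-Z^\top p$ are dependent. However, they are the innovations of another AR($d$) process, and passing to the law of that process costs little.

\begin{lemma}\label{lem:point-ts}
The map $F$ satisfies \eqref{eq:point} with $\beta=C\sqrt{D/n}$, for all $\norm p\le2$ and $s\ge0$. Moreover, on $\cE$ we have $\norm{F(u)}\le\norm u/4$ whenever $\norm u\ge1$.
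\end{lemma}

\textbf{Adding the outliers}: The outliers change one step of the algorithm on at most $4k^*$ groups. This comparison is deterministic.

\begin{lemma}\label{lem:outliers}
Let $R$ bound $\norm{Z_I}$ and $\norm{\tX_I}$, and let $\nu$ bound $\norm{\eps_I}$, for all $|I|\le4k^*d$. On $\cE$, for all $t\ge0$,
\[
\norm{\tX\tX^\top u^{t+1}-Z\eps-nF(u^t)}\le6R(\nu+R\norm{u^t}).
\]
Without the condition $2k^*\le k$, this holds with $R\norm{b^*}$ added on the right, where $b^*=y-X^\top w^*-\eps$.
\end{lemma}

These lemmas and Lemma~\ref{lem:lattice} give Theorem~\ref{thm:crtse}; see Appendix~\ref{app:ts}.

\appendix

\section{Supplementary Material for Robust Regression}\label{app:reg}
\subsection{Gaussian Design Bounds}
We use three textbook facts \cite{BLM13,Ver12}.
\begin{enumerate}
\item[(G1)] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by more than $Ls$ with probability at most $e^{-s^2/2}$. In particular, a centered Gaussian vector in $\R^d$ with covariance $\preceq L^2I$ has norm at most $L(\sqrt d+s)$, except with that probability.
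\item[(G2)] A $d\times j$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt d+s$. If $d\le j$, its least singular value is at least $\sqrt j-\sqrt d-s$. Each bound fails with probability at most $e^{-s^2/2}$.
\item[(G3)] For $0<\eta<1$, the unit sphere of $\R^d$ has an $\eta$-net of size at most $(1+2/\eta)^d$. The maximum of a seminorm or a linear function on the sphere is at most $(1-\eta)^{-1}$ times its maximum on the net.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We allow each of five events to fail with probability $\delta/10$. By (G2), $XX^\top\succeq\frac n2I$. By (G1), $\norm\eps\le2\sqrt n$, and $\norm{Xz}\le C\sqrt D\norm z$ for each of $z=\eps$ and $z=b^*$, which are independent of $X$. Finally, let $Y$ be $X$ with the row $\eps^\top$ appended, and let $j=2k\le n/5000$. By (G2) and a union bound over at most $(en/j)^j$ sets,
\[
\max_{|I|\le j}\norm{Y_I}\le\sqrt j+\sqrt{2j\log(en/j)}+C\sqrt D\le0.08\sqrt n+C\sqrt D\le\tfrac1{10}\sqrt n.
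\]
Since $v(u)=Y^\top(-u,1)$, the last two claims follow.
\end{proof}

\subsection{Convergence Proofs for CRR}
On $\cE$, Lemmas~\ref{lem:ht}(b) and~\ref{lem:event} give, for all $u$,
\begin{equation}\label{eq:a}
\norm{a(u)}\le\tfrac15\sqrt{n(1+\norm u^2)},\qquad 0\le\ip{a(u)}{v(u)}\le\tfrac n{50}(1+\norm u^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:crr}]
The vector $a(u)$ is $2k$-sparse. So on $\cE$, for $\norm u\ge1$, \eqref{eq:a} gives $\norm{F(u)}\le\frac1{50}\sqrt{1+\norm u^2}\le\norm u/4$. Lemmas~\ref{lem:point} and~\ref{lem:lattice} cover $\norm u\le1$. Hence, with probability at least $1-\delta$, $\cE$ holds and $\norm{F(u)}\le\norm u/4+C\sqrt{D/n}$ for all $u$. By \eqref{eq:rec} and Lemma~\ref{lem:event},
\[
\norm{u^{t+1}}\le\tfrac12\norm{u^t}+C\sqrt{D/n},\qquad
\norm{u^0}\le\tfrac2n\norm{X(\eps+b^*)}\le C\sqrt{D/n}\,\big(1+\norm{b^*}/\sqrt n\big).
\]
Iterating the first inequality proves the theorem.
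\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
(a) Let $h$ and $h'$ be nearest points to $r$ and $r'$. Adding $\norm{r-h}^2\le\norm{r-h'}^2$ and $\norm{r'-h'}^2\le\norm{r'-h}^2$ gives $\ip{h-h'}{r-r'}\ge0$.

(b) The vector $b+a$ is $k$-sparse and at least as close to $b+v$ as $b$ is. So $|I|\le2k$ and $\norm{v-a}^2\le\norm v^2$. Hence $\norm a^2\le2\ip av\le2\norm a\norm{v_I}$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Write $v=v(p)$ and $a=a(p)$. The entry $v_i$ has variance $1+\norm p^2$, and its covariance with the $i$th column of $X$ is $-p$. Therefore the Gaussian matrix
\[
X'=X+\frac{pv^\top}{1+\norm p^2}
\]
is independent of $v$. Its columns are i.i.d.\ and centered, with covariance $I-pp^\top/(1+\norm p^2)\preceq I$. We have
\[
nF(p)=\frac{\ip av}{1+\norm p^2}\,p-X'a.
\]
The vector $a$ is a function of $v$. Given $v$, the vector $X'a$ is thus centered Gaussian with covariance $\preceq\norm a^2I$. By (G1), $\norm{X'a}\le\norm a(\sqrt d+s)$ except with probability $e^{-s^2/2}$. On $\cE$, \eqref{eq:a} bounds the norm of the first term by $n\norm p/50$, and gives $\norm a\le\sqrt n$ because $\norm p\le2$.
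\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Consider the lattice points $p=30m/\sqrt n$ with $m\in\mathbb Z^d$. At each one with $\norm p\le2$, apply \eqref{eq:point} with $s^2=2\norm m^2+2\log(2^{d+1}/\delta)$. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, the failure probabilities sum to at most $\delta/2$. Since $\frac1{50}+\frac{\sqrt2}{30}<\frac1{12}$, on the rest of $\cE$ all these points satisfy
\[
\norm{F(p)}\le\tfrac1{12}\norm p+\beta+2\sqrt{D/n}.
\]
Every point of $\R^d$ is within $\rho=15\sqrt{d/n}\le\frac13$ of the lattice. Let $\norm u\le1$ with $F(u)\ne0$, put $\theta=F(u)/\norm{F(u)}$, and take a lattice point $p$ within $\rho$ of $u+2\rho\theta$. Then $\ip\theta{p-u}\ge\rho$ and $\norm{p-u}\le3\rho$, so $\norm p\le\norm u+3\rho\le2$. By monotonicity,
\[
\rho\norm{F(u)}\le\ip{F(u)}{p-u}\le\ip{F(p)}{p-u}\le3\rho\norm{F(p)}.
\]
Hence $\norm{F(u)}\le\frac14(\norm u+3\rho)+3\beta+6\sqrt{D/n}$.
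\end{proof}

\section{Supplementary Material for Robust Time Series Estimation}\label{app:ts}
\subsection{Background on Time Series}
Recall that $\sigma=1$. The variance of $\sum_tc_tx_t$ is $\frac1{2\pi}\int_0^{2\pi}|\sum_tc_te^{\mathrm it\omega}|^2f(\omega)\,d\omega$. So the covariance matrix of any stretch of the clean series, including $\Gamma$, has its eigenvalues in $[\fm,\cM]$. Also $\cM\ge\operatorname{Var}x_t\ge1$, and hence
\begin{equation}\label{eq:unwhiten}
\norm{w^t-w^*}\le\fm^{-1/2}\norm{u^t}\le\sqrt K\norm{u^t}.
\end{equation}

On $\cE$, clipping leaves the clean values unchanged. The clipped series is therefore $y_t=x_t+e_t$, where $e$ has at most $k^*$ nonzero entries, each of size at most $2\hat\sigma$. Each $e_t$ occurs at most $d$ times in $X-\bar X$. The vector $b^*=y-X^\top w^*-\eps$ has entries $e_i-\sum_lw^*_le_{i-l}$, and this filter has operator norm at most $\max f^{-1/2}=\fm^{-1/2}$. Consequently
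\begin{equation}\label{eq:perturb}
\norm{\tX-Z}\le2\hat\sigma\sqrt{k^*d/\fm}=2\gamma\sqrt n,\qquad \norm{b^*}\le2\hat\sigma\sqrt{k^*/\fm}\le2\gamma\sqrt n.
\end{equation}
An outlier at time $t$ affects only the indices $t,\dots,t+d$, which meet at most two groups. So there is a union $B$ of at most $2k^*$ groups outside which $b^*$ and the columns of $\tX-Z$ vanish.

\subsection{Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:crtse}]
By Lemmas~\ref{lem:event-ts}, \ref{lem:point-ts} and~\ref{lem:lattice}, with probability at least $1-\delta$, $\cE$ holds and $\norm{F(u)}\le\norm u/4+C\sqrt{D/n}$ for all $u$. This event does not involve $e^*$. On it, Lemma~\ref{lem:event-ts}(b) and \eqref{eq:perturb} give $\tX\tX^\top\succeq\frac34nI$.

Put $\zeta=\sqrt{dKD/n}$. The bound on $n$ makes $\zeta$ small and gives $\zeta^2\le\sqrt{D/n}$. Also $\xi\le\gamma$, since $\log(e/\alpha)\le\log(en)\le\hat\sigma^2/\fm$. By Lemma~\ref{lem:event-ts}(d) and \eqref{eq:perturb}, Lemma~\ref{lem:outliers} applies with
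\[
R=C\sqrt n\,(\gamma+\zeta),\qquad \nu=C\sqrt n\,\big(\xi+\sqrt{D/n}\big).
\]
Then $6R^2\le n/8$. Using $\zeta\xi\le\zeta^2+\xi^2$, we also get $R\nu\le Cn(\gamma\xi+\sqrt{D/n})$. With Lemma~\ref{lem:event-ts}(e), this gives
\[
\tfrac34\norm{u^{t+1}}\le\big(\tfrac14+\tfrac18\big)\norm{u^t}+C\big(\sqrt{D/n}+\gamma\xi\big).
\]
So each step halves the error, up to the last term. The initial error $u^0=(\tX\tX^\top)^{-1}\tX(\eps+b^*)$ has norm at most $C$, by \eqref{eq:perturb} and $\norm\eps\le n^{1/3}\norm\eps_6\le C\sqrt n$. Iterate and apply \eqref{eq:unwhiten}. If $k<2k^*$, the extra term in Lemma~\ref{lem:outliers} is $R\norm{b^*}\le Cn(\gamma+\zeta)\gamma\le Cn(\gamma^2+\sqrt{D/n})$, which gives the last statement.
\end{proof}

\subsection{Bounds on the Clean Design}
\begin{proof}[Proof of Lemma~\ref{lem:event-ts}]
Part (a) fails with probability at most $2(n+d)e^{-\hat\sigma^2/2\cM}\le\delta/4$.

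Fix a unit vector $\theta$. The vector $g=Z^\top\theta$ is centered Gaussian with unit variances. It is the convolution of the clean series with $\Gamma^{-1/2}\theta$, whose $\ell_1$ norm is at most $\sqrt{d/\fm}$. Its covariance is therefore $\preceq dK\,I$. Put $j=4k^*d\le n$, and consider the three norms $\norm g$, $\norm g_6$ and $N(g)=\max_{|I|=j}\norm{g_I}$. Each is at most the Euclidean norm, so each is a $\sqrt{dK}$-Lipschitz function of a standard Gaussian vector. Their means satisfy
\[
\sqrt{n-dK}\le\E\norm g\le\sqrt n,\qquad \E\norm g_6\le(15n)^{1/6},\qquad \E N(g)\le4\xi\sqrt n.
\]
The first lower bound uses the variance bound in (G1). The last bound follows from two applications of Jensen's inequality:
\[
\exp\big(\E N(g)^2/4j\big)\le\E\max_{|I|=j}\frac1j\sum_{i\in I}e^{g_i^2/4}\le\frac{\sqrt2\,n}j.
\]
By (G1), except with probability $\delta/12$, all three norms are within $C\sqrt{dKD}$ of their means for every $\theta$ in a $\frac1{50}$-net from (G3). Note that $\sqrt{dKD}\le(n/C_0)^{1/6}$. By (G3) the upper bounds extend to the sphere, at the cost of a factor $50/49$. The lower bound extends with a loss of at most $\norm Z/50$. This proves the claims about $Z$ in (b)--(d). The claims about $\eps$ follow in the same way, with $1$ in place of $dK$ and failure probability $\delta/12$.

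For (e), $g_i$ is determined by the series before time $i$. Hence $\E\exp(\lambda\ip g\eps-\lambda^2\norm g^2/2)=1$ for every $\lambda$. Under (b) we have $\norm g^2\le2n$, so Markov's inequality gives
\[
\P\big(\text{(b) holds and }\ip\theta{Z\eps}>s\sqrt{2n}\big)\le e^{-s^2/2}.
\]
A union bound over a $\frac12$-net with $s=C\sqrt D$ proves (e), with failure probability $\delta/12$.
\end{proof}

\subsection{Analysis at One Parameter Value}
\begin{proof}[Proof of Lemma~\ref{lem:point-ts}]
Let $r=\eps-Z^\top u$, and let $S$ be the set of $kd$ indices that $\GHT$ keeps in $r$. For a unit vector $\theta$ put $g=Z^\top\theta$, so that $-n\ip\theta{F(u)}=\sum_{i\in S}g_ir_i$. On $\cE$, H\"older's inequality, Lemma~\ref{lem:event-ts}(c) and $kd\le c_0n$ give
\begin{equation}\label{eq:qv}
\sum_{i\in S}g_i^2r_i^2\le|S|^{1/3}\norm g_6^2\norm r_6^2\le10^{-6}\,n(1+\norm u)^2.
\end{equation}
By Cauchy--Schwarz, $\norm{F(u)}\le10^{-3}(1+\norm u)$. This proves the second claim.

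Now fix $u=p$ with $\norm p\le2$. Regard $Z$, $\eps$, $r$ and $\cE$ as functions of the clean series. Let $\Q$ be the law under which $x_{-d+1},\dots,x_0$ have the same distribution as before, and the series then follows the AR($d$) recursion with coefficients $w^*+\Gamma^{-1/2}p$. This process need not be stable. Its innovations are $r_1,\dots,r_n$, so under $\Q$ these are i.i.d.\ standard Gaussians, independent of the initial values. On $\cE$, by Lemma~\ref{lem:event-ts}(b) and (e),
\begin{equation}\label{eq:lr}
\frac{d\P}{d\Q}=\exp\Big(\frac{\norm r^2-\norm\eps^2}2\Big)=\exp\Big(\frac{\norm{Z^\top p}^2}2-\ip{Z\eps}p\Big)\le\exp\big(2n\norm p^2+CD\big).
\end{equation}

Under $\Q$, condition on the initial values and on $|r_1|,\dots,|r_n|$. This fixes $S$. The signs of the $r_i$ remain independent and uniform, and $g_i$ depends only on the signs before time $i$. Since $\cosh z\le e^{z^2/2}$, averaging over the signs from last to first gives
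\[
\E_\Q\exp\Big(\lambda\sum_{i\in S}g_ir_i-\frac{\lambda^2}2\sum_{i\in S}g_i^2r_i^2\Big)\le1\qquad\text{for all }\lambda.
\]
On $\cE$, the second sum is at most $n/200^2$ by \eqref{eq:qv}. For $\tau\ge0$, Markov's inequality with $\lambda=200\tau/\sqrt n$ gives $\Q(\cE\text{ and }\sum_{i\in S}g_ir_i>\tau\sqrt n/200)\le e^{-\tau^2/2}$. A union bound over a $\frac12$-net, followed by \eqref{eq:lr}, yields
\[
\P\Big(\cE\text{ and }\norm{F(p)}>\frac\tau{100\sqrt n}\Big)\le5^d\exp\big(2n\norm p^2+CD-\tau^2/2\big).
\]
Taking $\tau=s+2\sqrt n\norm p+C'\sqrt D$, with $C'$ a large constant, gives \eqref{eq:point}.
\end{proof}

\subsection{Effect of the Outliers}
\begin{proof}[Proof of Lemma~\ref{lem:outliers}]
Write $u=u^t$, $v=\eps-\tX^\top u$ and $\bar r=\eps-Z^\top u$. The algorithm thresholds $r=y-X^\top w^t=b^*+v$. Let $S$ and $\bar S$ be the index sets that $\GHT$ keeps in $r$ and $\bar r$. Then
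\[
\tX\tX^\top u^{t+1}=\tX q,\quad q=\eps-v_S+b^*_{B\setminus S},\qquad\text{and}\qquad Z\eps+nF(u)=Z\bar q,\quad \bar q=\eps-\bar r_{\bar S}.
\]
Outside $B$ we have $r=v=\bar r$. So $S\setminus B$ and $\bar S\setminus B$ are initial segments of the same ordering of the groups outside $B$, and each has between $k-2k^*$ and $k$ groups. Hence $J=B\cup(S\triangle\bar S)$ has at most $4k^*$ groups. Outside $J$, the vectors $q$ and $\bar q$ agree, and so do the columns of $\tX$ and $Z$. Thus
\[
\norm{\tX q-Z\bar q}\le R\big(\norm{q_J}+\norm{\bar q_J}\big)\le R\big(4L+\norm{b^*_{B\setminus S}}\big),
\]
where $L=\nu+R\norm u$ bounds $\norm{\eps_I}$, $\norm{v_I}$ and $\norm{\bar r_I}$ for all $|I|\le4k^*d$. This proves the last statement of the lemma.

If $k\ge2k^*$, then $S\setminus B$ has at least as many groups as $B\setminus S$. Let $I\subseteq S\setminus B$ consist of exactly as many groups as $B\setminus S$. Each kept group of $r$ is at least as large in norm as each discarded one, so $\norm{r_{B\setminus S}}\le\norm{r_I}=\norm{v_I}\le L$. Therefore $\norm{b^*_{B\setminus S}}\le\norm{r_{B\setminus S}}+\norm{v_{B\setminus S}}\le2L$.
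\end{proof}

\subsection{The Counterexample}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $d=1$, we have $\GHT=\HT$, and $X$ is the row $z^\top=(y_0,\dots,y_{n-1})$ of clipped values. The iteration is $w^{t+1}=T(w^t)$, where
\[
T(w)=\ip z{y-\HT(y-wz)}/\norm z^2.
\]
By Lemma~\ref{lem:ht}(a), $T$ is nondecreasing. If $w^0$ and $T(0)$ are both at least $\mu^2k^*/2n>0$, then by induction so is every $w^t$, which is the claim. Let $S$ be the set that $\HT$ keeps in $y$. The numbers $w^0$ and $T(0)$ equal $\norm z^{-2}\sum_{i\in U}y_{i-1}y_i$, with $U=[n]$ and $U=[n]\setminus S$ respectively.

The clean values $x_i$ are i.i.d.\ standard Gaussians. The hypotheses give $\mu\to\infty$, $k^*\to\infty$, $\mu^2k^*=o(n)$ and $\sqrt n=o(\mu^2k^*)$. Clipping only decreases magnitudes, so $\norm z^2\le(1+o_\P(1))n$. It remains to show that, for both choices of $U$,
\begin{equation}\label{eq:sum}
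\sum_{i\in U}y_{i-1}y_i=(1+o_\P(1))\,\mu^2k^*.
\end{equation}

\emph{Terms with $i>k^*$.} Changing the sign of $y_i$ preserves both the joint law and the set $U$. So the variables $y_{i-1}y_i\mathbf 1\{i\in U\}$ with $i>k^*$ are orthogonal. Their sum has second moment $O(n)$ and is $O_\P(\sqrt n)$.

\emph{Terms with $i\le k^*$.} Since $\hat\sigma>2\mu$, we have $|y_i-\mu|\le|x_i|$ for $1\le i\le k^*$. Hence $y_{i-1}y_i/\mu^2\to1$ in $L^1$, uniformly in $2\le i\le k^*$. The term $i=1$ is $O_\P(\mu)$. The number of indices $i>k^*$ with $|y_i|>2\mu$ is binomial, with mean at least a constant times $ne^{-2\mu^2}/\mu=k\sqrt{n/k}/\mu$. The ratio of this mean to $k$ tends to infinity, so the number exceeds $k$ with probability tending to one. On that event, an index $i\le k^*$ can lie in $S$ only if $|y_i|>2\mu$, which forces $|x_i|>\mu$. So $\max_{i\le k^*}\P(i\in S)\to0$, and $y_{i-1}y_i\mathbf 1\{i\in U\}/\mu^2\to1$ in $L^1$, uniformly in $2\le i\le k^*$. Summing proves \eqref{eq:sum}.
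\end{proof}

\begin{remark}\label{rem:oblivious}
The same argument shows that Theorem~\ref{thm:crr} needs the values of $b^*$ to be oblivious, and not only its support. In \eqref{eq:model} take $d=\Sigma=\sigma=1$, $w^*=0$, $X=z^\top$ and $k=k^*=\lfloor n/10000\rfloor$. Let $b^*_i=\operatorname{sign}(z_i)-\eps_i$ for $i\le k^*$, and $b^*_i=0$ otherwise. The corrupted responses have magnitude $1$, so with probability tending to one none of them lies in $S$. The $z_i$ with $i>k^*$ are independent of $y$. For both choices of $U$ we get $\sum_{i\in U}z_iy_i=\sum_{i\le k^*}|z_i|+O_\P(\sqrt n)$. Hence, with probability tending to one, $w^t\ge k^*/2n$ for all $t$, and CRR is inconsistent.
\end{remark}

\end{document}
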